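# Hausdorff Well-posedness of Convex Vector Optimization Problems: Unbounded Efficient Sets and Exact Rates for Polynomial Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rocca showed that a strictly cone-convex vector optimization problem with compact efficient set is Hausdorff well-posed. For continuous cone-convex objectives we replace this with a necessary and sufficient condition. It applies whenever the linear scalarizations are well-set and the objective is bounded on a uniform neighborhood of the efficient set. We then determine the exact worst-case rate of convergence of approximate solutions when the cone is polyhedral and both the criteria and the constraints are convex polynomials. The rate holds if the weakly efficient set is nonempty and bounded. It also holds, with no compactness, if the criteria are bounded below and the constraints have degree at most four. No constraint qualification is required. In these settings, for differentiable objectives, the problem is Hausdorff well-posed exactly when the associated vector variational inequality is.

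**Keywords:** vector optimization, vector variational inequality, well-posedness, convex polynomial, error bound.

**Mathematics Subject Classification (2020):** 90C29, 90C31, 90C23

## 1 Introduction

A scalar minimization problem is well-set when its minimizing sequences approach the solution set [1]. Rocca [17] carried this idea over to a vector function $f$, ordered by a cone $C$ and minimized on a closed convex set $K\subseteq\mathbb R^n$. He called the problem Hausdorff well-posed when its $\varepsilon$-efficient points approach the efficient set uniformly as $\varepsilon\downarrow0$. His main result [17, Theorem 3] establishes this property when $f$ is $\operatorname{int}C$-convex and the efficient set is compact. For compact $K$ he also transferred it to the associated variational inequality [17, Theorem 8].

Later work measures the distance to the weakly efficient set. Convexity was relaxed in [4, 6] and removed in [5], under boundedness assumptions on solution sets or level sets. For the componentwise order, Deng [8] derived well-posedness from that of associated scalar problems.

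Rates of convergence are known in particular cases. The rate is linear for multicriteria linear programs [9], and linear objectives on more general sets are studied in [11, 16]. It is of order $\sqrt\varepsilon$ for strongly convex criteria [20]. Weak sharp minima for semialgebraic data are obtained in [13] under nondegeneracy at infinity. In the scalar case, Hölder error bounds are known for convex polynomials [14, 15, 23] and for systems of them [3, 22].

We first give a criterion for arbitrary $C$ and $K$ that needs neither strict convexity nor compactness (Theorem 1). For continuous $f$ it contains [17, Theorem 3].

Our main result, Theorem 2, concerns convex polynomial criteria of degrees $d_1,\dots,d_l$ and convex polynomial constraints of degrees $d_{l+1},\dots,d_m$. Assume either that the weakly efficient set is nonempty and bounded, or that the criteria are bounded below on $K$ and the constraints have degree at most four. Then all weakly $\varepsilon$-efficient points lie within $O(\varepsilon^{1/N})$ of the weakly efficient set, where

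$$N\le\Big(1+\sum_{i\le l}(d_i-1)\Big)\prod_{j>l}d_j .$$

So the degrees of the criteria add and those of the constraints multiply. This bound is independent of the dimension and is attained. We also find the worst exponent in each fixed dimension. To our knowledge these exponents are new. Examples show that the polyhedrality of the cone, the lower bound on the criteria and some restriction on the constraints are all needed in the unbounded case. We do not claim that four is the largest admissible degree.

Section 2 collects the scalar tools. Section 3 treats the vector optimization problem. Section 4 removes the compactness of $K$ from [17, Theorem 8] and gives the rate for the variational inequality.

## 2 Scalar convex polynomials and systems of inequalities

We write $\mathcal B$ for the closed unit ball, $P_V$ for the orthogonal projection onto a subspace $V$, and $e(E,F)=\sup_{x\in E}d(x,F)$. By equivalence of norms, for fixed subspaces $V_1,\dots,V_k$,

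$$\|P_{V_1+\dots+V_k}w\|=O\big(\max_p\|P_{V_p}w\|\big).\tag{1}$$

We often use Hoffman's theorem [12]: the distance from a point to the solution set of a consistent system of linear equations and inequalities is at most a constant times the largest violation at that point. The constant depends only on the matrix of the system.

**Definition 1** ([1]). *A function $h$ is* well-set *on $K$ when its set $S$ of minimizers on $K$ is nonempty and $d(x^k,S)\to0$ for every minimizing sequence $x^k\in K$.*

All affine functions, including constants, are assigned degree $1$. For differentiable $h$ put

$$\Delta_h(y,x)=h(y)-h(x)-\langle\nabla h(x),y-x\rangle .$$

The next lemma is essentially known. It expresses the faithful convexity of convex polynomials (see [2, 19, 23]).

**Lemma 1.** *Let $h$ be a convex polynomial of degree $d$ on $\mathbb R^n$. There are a subspace $V$, equal to $\{0\}$ exactly when $h$ is affine, and a vector $a\in V^\perp$ with the following properties.*

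*i) $h(x)=h(P_Vx)+\langle a,x\rangle$. In particular $\nabla h(x)\in a+V$.*

*ii) For every bounded set $\Omega$ there is $\alpha>0$ such that $\Delta_h(y,x)\ge\alpha\min\{s^2,s^d\}$ for $x\in\Omega$ and $y\in\mathbb R^n$, where $s=\|P_V(y-x)\|$. In particular $s^d=O(\Delta_h(y,x))$ for $x,y\in\Omega$.*

*iii) If $h$ is bounded below on a convex set $K$ and bounded above on $S\subseteq K$, then $P_Vx$ and $\langle a,x\rangle$ are bounded on $S$.*

**Proof:** Suppose that $h(z+sv)=h(z)+\beta s$ for all $s\in\mathbb R$. By convexity,

$$h(x+sv)-\beta s\le\tfrac12h(2x-z)+\tfrac12h(z).$$

The left side is convex and bounded above in $s$, hence constant. So the directions of the lines on which $h$ is affine form a subspace, and the slope $\beta$ is a linear function $\langle a,v\rangle$ on it. Taking $V$ to be its orthogonal complement gives i).

For $x\in\operatorname{cl}\Omega$ and a unit vector $v\in V$, the polynomial $q(s)=\frac{d^2}{ds^2}h(x+sv)$ is nonnegative and not identically zero. By compactness, the norm of its coefficient vector is bounded away from zero. We have

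$$\Delta_h(x+sv,x)=s^2\int_0^1(1-\tau)\,|q(s\tau)|\,d\tau .$$

Equivalence of norms on polynomials of degree at most $d-2$ gives ii).

For iii), fix $x\in S$. The polynomials $\tau\mapsto h(x+\tau(y-x))$, $y\in S$, are uniformly bounded on $[0,1]$, so their coefficients are bounded. Hence $\Delta_h(y,x)$ is bounded, and we conclude by ii) and i). □

Call a convex polynomial *nondegenerate* if it is affine or its leading form is positive on $V\setminus\{0\}$.

**Lemma 2.** *A convex polynomial of degree at most four is a sum of nondegenerate convex polynomials.*

**Proof:** Convex quadratics are nondegenerate, and no cubic is convex. Let $h$ have degree four, with homogeneous parts $H_0,\dots,H_4$. The form $H_4$ is convex and nonnegative. Its zeros form a subspace $Z$, along which it is constant. For $z\in Z$ the matrix

$$\nabla^2h(x+sz)=\nabla^2h(x)+s\nabla^2H_3(z)$$

is positive semidefinite for all real $s$. So $\nabla^2H_3(z)=0$, and $H_3$ is also constant along $Z$.

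Since $H_2$ is positive semidefinite, $Z$ has a complement $Y$ that is orthogonal to it for the bilinear form of $H_2$. Writing $x=y+z$ with $y\in Y$ and $z\in Z$, we get

$$h(x)=h(y)+\big(H_2(z)+H_1(z)\big).$$

As a function of $x$, the first summand is convex and constant along $Z$, and its leading form $H_4$ is positive outside $Z$. The second summand is convex of degree at most two. □

Now let $h_j$, $j\in J$, be finitely many convex polynomials. Denote by $d_j,V_j,a_j,\Delta_j$ the objects attached to $h_j$, and put $P_j=P_{V_j}$.

**Definition 2.** *For a subspace $V$, let $D(V)$ be the largest product $d_{j_1}\cdots d_{j_k}$ over sequences in $J$ such that*

$$V\subsetneq V+V_{j_1}\subsetneq\dots\subsetneq V+V_{j_1}+\dots+V_{j_k}.$$

*The empty sequence is allowed and has product $1$.*

The number $D(V)$ does not increase when $V$ is enlarged, and affine members of the family do not affect it. Moreover $d_jD(V+V_j)\le D(V)$ whenever $V_j\not\subseteq V$.

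The following error bound uses a reduction of the kind introduced for quadratic systems in [22]. We need its constant to be independent of the right-hand sides.

**Lemma 3.** *Let $\Omega$ be a compact box and $V$ a subspace. There is $\Gamma>0$ with the following property. Suppose that $x,y\in\Omega$, $r>0$ and $\beta_j\in\mathbb R$ satisfy*

$$\|P_V(x-y)\|\le r,\qquad h_j(x)\le\beta_j+r,\qquad h_j(y)\le\beta_j\qquad(j\in J).$$

*Then there is $y'\in\Omega$ with $P_Vy'=P_Vy$, $h_j(y')\le\beta_j$ for all $j\in J$, and $\|y'-x\|\le\Gamma r^{1/D(V)}$.*

**Proof:** We use downward induction on $\dim V$. We may assume $r\le1$, since otherwise $y'=y$ will do. Consider the polyhedron

$$Q=\{z\in\Omega:\ P_Vz=P_Vy,\ \ \langle a_j,z\rangle\le\beta_j-h_j(P_jy)\text{ whenever }V_j\subseteq V\}.$$

It consists of the points of $\Omega\cap(y+V^\perp)$ that satisfy $h_j\le\beta_j$ whenever $V_j\subseteq V$. It contains $y$, its matrix is fixed, and $x$ violates its conditions by $O(r)$. Hoffman's theorem gives $x'\in Q$ with $\|x'-x\|=O(r)$. This settles the case where all $V_j\subseteq V$, and in particular the case $V=\mathbb R^n$.

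Otherwise put $G=\max\{h_j-\beta_j:V_j\not\subseteq V\}$ and $\eta=G(x')$. If $\eta\le0$, take $y'=x'$. So assume $\eta>0$, and note that $\eta=O(r)$. Let $z$ minimize $G$ on $Q$, with $G(z)=-s\le0$. The number $\eta+s=G(x')-G(z)$ is bounded independently of the $\beta_j$.

By optimality there are convex weights $\mu_j$, supported on the indices attaining the maximum at $z$, with $\langle\sum\mu_j\nabla h_j(z),x'-z\rangle\ge0$. Hence $\sum\mu_j\Delta_j(x',z)\le\eta+s$. Choose an index $i$ of largest weight and put $V'=V+V_i$. Since $P_V(x'-z)=0$, Lemma 1 and (1) give

$$\|P_{V'}(x'-z)\|=O\big((\eta+s)^{1/d_i}\big).$$

Apply the induction hypothesis to $V'$, $x'$ and $z$, with $\beta_j$ lowered to $\beta_j-s$ whenever $V_j\not\subseteq V$. As $d_iD(V')\le D(V)$, we obtain $z'\in Q$ with

$$G(z')\le-s,\qquad\|z'-x'\|=O\big((\eta+s)^{1/D(V)}\big).$$

The point $y'=x'+\frac{\eta}{\eta+s}(z'-x')$ lies in $Q$ and satisfies $G(y')\le0$. Finally,

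$$\|y'-x'\|=O\big(\eta(\eta+s)^{1/D(V)-1}\big)=O\big(\eta^{1/D(V)}\big).\qquad\square$$

## 3 Well-posedness and its rate in vector optimization

Let $C\subseteq\mathbb R^l$ be a closed convex pointed cone with nonempty interior and dual cone $C^*$. Let $K\subseteq\mathbb R^n$ be nonempty, closed and convex. Throughout, $f$ is continuous and $C$-convex on $K$. The latter means that $f_\lambda=\langle\lambda,f\rangle$ is convex on $K$ for every $\lambda\in C^*$. We denote by $VP(f,K)$ the problem of minimizing $f$ on $K$ with respect to $C$.

For $c\in\operatorname{int}C$ and $\varepsilon\ge0$ put

$$\begin{aligned}\operatorname{Eff}_{\varepsilon c}&=\{x\in K: f(y)-f(x)+\varepsilon c\notin-C\setminus\{0\}\ \ \forall y\in K\},\\ \operatorname{WEff}_{\varepsilon c}&=\{x\in K: f(y)-f(x)+\varepsilon c\notin-\operatorname{int}C\ \ \forall y\in K\}.\end{aligned}$$

For $\varepsilon=0$ these are the efficient set $\operatorname{Eff}$ and the weakly efficient set $\operatorname{WEff}$. For $\varepsilon>0$,

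$$\operatorname{Eff}\subseteq\operatorname{WEff}\subseteq\operatorname{Eff}_{\varepsilon c}\subseteq\operatorname{WEff}_{\varepsilon c}\subseteq\operatorname{Eff}_{2\varepsilon c}.\tag{2}$$

The set $\Lambda=\{\lambda\in C^*:\langle\lambda,c\rangle=1\}$ is compact and convex. Separating $f(x)-\varepsilon c$ from the open convex set $f(K)+\operatorname{int}C$ gives, for $x\in K$,

$$x\in\operatorname{WEff}_{\varepsilon c}\iff f_\lambda(x)\le\inf_Kf_\lambda+\varepsilon\ \text{ for some }\lambda\in\Lambda.\tag{3}$$

**Definition 3** ([17]). *$VP(f,K)$ is* Hausdorff well-posed *when $e(\operatorname{Eff}_{\varepsilon c},\operatorname{Eff})\to0$ as $\varepsilon\downarrow0$, for each $c\in\operatorname{int}C$.*

**Lemma 4.** *Assume that $f_\lambda$ is well-set on $K$ for every $\lambda\in\Lambda$, and that $f$ is bounded on $K\cap(\operatorname{WEff}+\delta\mathcal B)$ for some $\delta>0$. Let $x^k\in K$, $\lambda_k\in\Lambda$ and $\eta_k\downarrow0$ satisfy*

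$$f_{\lambda_k}(x^k)\le f_{\lambda_k}(y)+\eta_k(1+\|y-x^k\|)\qquad\forall y\in K.$$

*Then $d(x^k,\operatorname{WEff})\to0$.*

**Proof:** Otherwise we may assume that $\lambda_k\to\lambda$ and that $d(x^k,\operatorname{WEff})\ge\rho$ for some $\rho\in(0,\delta]$. Let $S\subseteq\operatorname{WEff}$ be the closed convex set of minimizers of $f_\lambda$, and let $p^k$ be the projection of $x^k$ onto $S$. Take $y^k\in[p^k,x^k]$ with $\|y^k-p^k\|=\rho$. Then $d(y^k,S)=\rho$, and by convexity

$$f_{\lambda_k}(y^k)-f_{\lambda_k}(p^k)\le\eta_k(1+\rho).$$

The vectors $f(y^k)$ and $f(p^k)$ are bounded, so $f_\lambda(y^k)-f_\lambda(p^k)\to0$. This contradicts the well-setness of $f_\lambda$. □

The next theorem is a scalarization criterion in the spirit of [8], for an arbitrary cone.

**Theorem 1.** *Assume that $f_\lambda$ is well-set on $K$ for every $\lambda\in C^*\setminus\{0\}$, and that $f$ is bounded on $K\cap(\operatorname{Eff}+\delta\mathcal B)$ for some $\delta>0$. Then $VP(f,K)$ is Hausdorff well-posed if and only if $\operatorname{WEff}\subseteq\operatorname{cl}\operatorname{Eff}$.*

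**Proof:** Necessity follows from (2). If the inclusion holds, then $d(\cdot,\operatorname{Eff})=d(\cdot,\operatorname{WEff})$ and Lemma 4 applies with $\delta/2$. We conclude by (2) and (3). □

For the componentwise order the following fact is due to Deng [7].

**Proposition 1.** *If $\operatorname{WEff}$ is nonempty and bounded, the assumptions of Lemma 4 and Theorem 1 hold.*

**Proof:** The boundedness assumptions are clear. Let $\Theta$ be the set of $\lambda\in\Lambda$ for which $f_\lambda$ has a minimizer on $K$. It is nonempty by (3), and it is closed because all these minimizers lie in the bounded set $\operatorname{WEff}$.

Take an open ball containing $\operatorname{WEff}$, and let $z$ minimize $f_\lambda$. On the intersection of $K$ with the boundary sphere we have $f_\lambda>f_\lambda(z)$. This inequality persists for $\mu$ near $\lambda$, so by convexity $f_\mu$ has a minimizer. Thus $\Theta$ is also open in $\Lambda$, and $\Theta=\Lambda$.

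Finally, a continuous convex function with a nonempty bounded set of minimizers on $K$ has compact sublevel sets, and so is well-set. □

**Remark 1.** If $f$ is $\operatorname{int}C$-convex, then $\operatorname{WEff}=\operatorname{Eff}$. So Theorem 1 and Proposition 1 contain [17, Theorem 3] for continuous $f$. Continuity is used implicitly in the passage to the limit there.

We now turn to polynomial data and polyhedral cones. If nonzero vectors $\theta_i$ generate $C^*$, replacing $f$ by $(\langle\theta_i,f\rangle)_i$ and $c$ by $(\langle\theta_i,c\rangle)_i$ preserves all the exact and approximate solution sets in this paper. We may therefore take $C=\mathbb R^l_+$.

By a *convex polynomial problem* we mean $VP(f,K)$ with this cone and

$$f=(h_1,\dots,h_l),\qquad K=\{x\in\mathbb R^n:h_j(x)\le0,\ l<j\le m\}\ne\emptyset,$$

where $h_1,\dots,h_m$ are convex polynomials. We call $h_1,\dots,h_l$ the criteria and the others the constraints. Changing $c$ only changes the constants in our estimates. So in proofs we take $c=(1,\dots,1)$, and $\Lambda$ is the unit simplex.

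Let $D(V)$ be given by Definition 2 for the family of constraints. A *chain* is a sequence $i_1,\dots,i_k$ in $\{1,\dots,m\}$, possibly empty, for which the subspaces $V^0=\{0\}$, $V^p=V^{p-1}+V_{i_p}$ increase strictly. Define

$$N=1+\max_{\text{chains}}\ \sum_{p=1}^k(d_{i_p}-1)\,D(V^p).$$

Deleting criteria or constraints does not increase $N$, and affine constraints do not affect it.

**Theorem 2.** *Consider a convex polynomial problem satisfying one of the following:*

*(a) $\operatorname{WEff}$ is nonempty and bounded;*

*(b) the criteria are bounded below on $K$ and the constraints have degree at most four.*

*Then $\operatorname{Eff}\neq\emptyset$ and, for every $c\in\operatorname{int}C$,*

$$e(\operatorname{WEff}_{\varepsilon c},\operatorname{WEff})=O(\varepsilon^{1/N})\qquad\text{as }\varepsilon\downarrow0.\tag{4}$$

*The problem is Hausdorff well-posed if and only if $\operatorname{WEff}\subseteq\operatorname{cl}\operatorname{Eff}$, and in that case $e(\operatorname{Eff}_{\varepsilon c},\operatorname{Eff})=O(\varepsilon^{1/N})$. Moreover,*

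$$N\le\Big(1+\sum_{i\le l}(d_i-1)\Big)\prod_{j>l}d_j.\tag{5}$$

*If all degrees are at most an even number $d$ and at most $q$ constraints are not affine, then, with $q'=\min\{q,n-1\}$,*

$$N\le d^{\,q'}\big(1+(d-1)\min\{l,\,n-q'\}\big).\tag{6}$$

The proof has a local part and a part at infinity. For $x\in K$, let $\mathcal N_K(x)$ be the normal cone and put

$$\sigma(x)=\min\{\|\xi\|:\ \xi\in\nabla f_\lambda(x)+\mathcal N_K(x),\ \lambda\in\Lambda\}.$$

**Proposition 2.** *Consider any convex polynomial problem and a bounded set $\Omega_0$. There are $\gamma,\Gamma>0$ and $t_0\in(0,1]$ with the following property. If $x\in K\cap\Omega_0$, $0<t\le t_0$, and either*

$$\sigma(x)\le\gamma t^{N-1}\qquad\text{or}\qquad x\in\operatorname{WEff}_{\gamma t^Nc},$$

*then some weakly efficient point lies within distance $\Gamma t$ of $x$.*

We shall discard the multipliers that lie below a gap in size. Grouping weights by such gaps is familiar from layered least squares [21]. Here the gap required at each stage depends on the curved constraints that remain.

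**Proof:** *Step 1: reductions.* In the second case, (3) and Ekeland's principle [10] give $\lambda\in\Lambda$ and $x'\in K$ such that $\|x'-x\|\le t$ and $x'$ minimizes $f_\lambda+\gamma t^{N-1}\|\cdot-x'\|$ on $K$. Then $\sigma(x')\le\gamma t^{N-1}$. After enlarging $\Omega_0$, it is therefore enough to treat the first case.

If a constraint $h_j$ vanishes on all of $K$, then $\Delta_j$ vanishes on $K\times K$, so $P_j$ is constant on $K$. Hence $h_j$ vanishes on the affine hull of $K$. Replace all such constraints by affine inequalities describing this hull. This preserves $K$ and does not increase $N$.

By averaging, some point of $K$ now satisfies all non-affine constraints strictly. So $\mathcal N_K(x)$ is generated by the gradients of the active constraints [18, Section 28]. Let $A$ consist of the indices of the criteria and of the constraints active at $x$. There are $\mu_i\ge0$ with

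$$\xi=\sum_{i\in A}\mu_i\nabla h_i(x),\qquad\sum_{i\le l}\mu_i=1,\qquad\|\xi\|\le\gamma t^{N-1}.$$

Fix a compact box $\Omega\supseteq\Omega_0+2\mathcal B$. Only finitely many index sets and subspaces occur below, so all constants are independent of $x$, $\mu$ and $t$.

*Step 2: correcting the multipliers.* Let $V$ be a sum of some of the $V_i$. Put

$$\tau(V)=\max\{\mu_i:i\in A,\ V_i\not\subseteq V\},$$

with $\max\emptyset=0$. Consider the following homogeneous system in $\mu'\in\mathbb R^A$:

$$\mu'\ge0,\qquad\mu'_i=0\ \text{ if }V_i\not\subseteq V,\qquad P_{V^\perp}\sum_{i\in A}\mu'_ia_i=0.$$

The vectors $\nabla h_i(x)-a_i\in V_i$ are bounded, so $\mu$ violates this system by $O(\|\xi\|+\tau(V))$. By Hoffman's theorem there are a constant $L\ge1$ and a solution $\mu'$ such that $\xi'=\sum\mu_i'\nabla h_i(x)$ satisfies

$$\xi'\in V,\qquad\max\{\|\mu'-\mu\|_1,\|\xi'\|\}\le L\big(\|\xi\|+\tau(V)\big).\tag{7}$$

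*Step 3: choosing $V$.* Put $\delta=1/(4L)$ and $\gamma=\delta^{n+1}$. Start from $V^0=\{0\}$ and $w_0=1$. As long as $\tau(V^{p-1})>\delta w_{p-1}$, choose $i_p\in A$ with $V_{i_p}\not\subseteq V^{p-1}$ and $\mu_{i_p}>\delta w_{p-1}$, and set

$$V^p=V^{p-1}+V_{i_p},\qquad w_p=\delta\,w_{p-1}\,t^{(d_{i_p}-1)D(V^p)}.$$

This builds a chain, so it stops after $k\le n$ steps. Write $V=V^k$, $w=w_k$ and $r=t^{D(V)}$.

We have $\tau(V)\le\delta w$. Also $\delta^nt^{N-1}\le w\le1$, so $\|\xi\|\le\delta w$. By (7),

$$\|\mu'-\mu\|_1\le w/2,\qquad\|\xi'\|\le w/2.$$

In particular $\lambda'=(\mu_1',\dots,\mu'_l)\neq0$. Since $w_p\ge w$ and $D(V^p)\ge D(V)$, each index $i$ of the chain satisfies $\mu_i\ge wr^{1-d_i}$. Therefore

$$\mu_i'\ge\tfrac12wr^{1-d_i}\qquad(i=i_1,\dots,i_k).\tag{8}$$

*Step 4: locating a minimizer of $f_{\lambda'}$.* For every $y$,

$$f_{\lambda'}(y)-f_{\lambda'}(x)=\sum_{i\in A}\mu'_i\Delta_i(y,x)+\langle\xi',y-x\rangle-\sum_{j\in A,\,j>l}\mu_j'h_j(y).\tag{9}$$

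The first two terms on the right depend on $y$ only through $P_Vy$. Let $y$ minimize $f_{\lambda'}$ on $K\cap\Omega$. The left side of (9) is then nonpositive, so

$$\sum_{i\in A}\mu_i'\Delta_i(y,x)\le\tfrac12w\|P_V(y-x)\|.$$

If $k\ge1$, let $i$ be an index of the chain that maximizes $s=\|P_i(y-x)\|$. By (1), (8) and Lemma 1, $r^{1-d_i}s^{d_i}=O(s)$. Since $d_i\ge2$, this gives $s=O(r)$. Hence

$$\|P_V(y-x)\|=O(r),$$

which is also true for $k=0$.

For each active constraint with $V_j\subseteq V$, add the affine inequality $\langle a_j,\cdot\rangle\ge\langle a_j,y\rangle$ to the system defining $K$. The point $y$ satisfies it. The point $x$ violates it by at most $O(r)$, because $h_j(y)\le0=h_j(x)$ and $\|P_j(y-x)\|=O(r)$.

Lemma 3 gives $y'\in K\cap\Omega$ with $P_Vy'=P_Vy$, with $h_j(y')\ge h_j(y)$ for these $j$, and with

$$\|y'-x\|=O(r^{1/D(V)})=O(t).$$

By (9), $y'$ also minimizes $f_{\lambda'}$ on $K\cap\Omega$. For small $t_0$ it is interior to $\Omega$, so by convexity it minimizes $f_{\lambda'}$ on $K$. Thus $y'\in\operatorname{WEff}$. □

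To handle points at infinity, call a function *$U$-invariant* if translations by the subspace $U$ leave it unchanged. Part iii) of the next lemma is close to the recession argument of Belousov and Klatte [2].

**Lemma 5.** *Assume (b). Every sequence in $K$ has a subsequence $x^k$ for which there are a subspace $U$ and a vector $u^*\in U$ with the following properties. Here $K'\supseteq K$ is the set defined by the $U$-invariant constraints alone.*

*i) The points $b^k=x^k-P_Ux^k\in K'$ are bounded.*

*ii) Each criterion is either $U$-invariant or tends to $+\infty$ along $x^k$.*

*iii) For every bounded $S\subseteq K'$ there is $u\in U$ with $S+u\subseteq K$.*

*iv) For all large $k$, if $y\in K'$ and $\|y-x^k\|\le1$, then $y-\|y-x^k\|u^*\in K$.*

**Proof:** If the sequence is unbounded, extract a limiting direction at infinity, project onto its orthogonal complement, and repeat. We obtain a subsequence

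$$x^k=T_1^kv_1+\dots+T_s^kv_s+b^k$$

with $s\ge0$, where the $v_p$ are orthonormal, $T^k_p\to+\infty$, $T^k_{p+1}/T^k_p\to0$, and $b^k$ is bounded and orthogonal to $U=\operatorname{span}\{v_1,\dots,v_s\}$. This gives i).

A linear map that is bounded along a subsequence of $x^k$ must vanish on $U$. So ii) follows from Lemma 1 iii).

Let $h_j$ be a constraint that is not $U$-invariant, and let $p=p(j)$ be the first index with $(P_jv_p,\langle a_j,v_p\rangle)\ne0$. Then

$$P_jx^k=T_p^k\big(P_jv_p+o(1)\big),\qquad\langle a_j,x^k\rangle=T_p^k\big(\langle a_j,v_p\rangle+o(1)\big).$$

By Lemma 1, $h_j(P_jx)\ge\alpha\|P_jx\|^2-\beta$ for some $\alpha,\beta>0$. Since $h_j(x^k)\le0$, we must have

$$P_jv_p=0,\qquad\langle a_j,v_p\rangle<0.\tag{10}$$

So $h_j$ is constant along $v_1,\dots,v_{p-1}$ and decreases linearly along $v_p$. Choose the coefficients of $u=\sum u_pv_p$ in the order $u_s,\dots,u_1$, taking $u_p$ so large that the constraints with $p(j)=p$ hold on $S+u$. This proves iii).

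For iv), split each constraint into nondegenerate summands by Lemma 2. Call a summand $h$, with subspace $V$, *steep* if $P_VU\neq\{0\}$. For such a summand let $H$ be its leading form, $d\ge2$ its degree, and $p$ the first index with $P_Vv_p\ne0$. Uniformly for $z$ at bounded distance from $x^k$,

$$(T_p^k)^{1-d}\,\nabla h(z)\to\nabla H(v_p).$$

The limit is orthogonal to $v_1,\dots,v_{p-1}$, and $\langle\nabla H(v_p),v_p\rangle=d\,H(v_p)>0$. Choosing coefficients in reverse order again, we find $u^*\in U$ such that

$$\langle\nabla H(v_p),u^*\rangle\ge\|\nabla H(v_p)\|+2$$

for every steep summand.

Let $y\in K'$, $r=\|y-x^k\|\le1$ and $y^*=y-ru^*$. For large $k$, the mean value theorem shows that each steep summand decreases by at least $r(T_p^k)^{d-1}$ from $x^k$ to $y^*$. The other summands have bounded gradients on this segment, so they change by $O(r)$. Hence every constraint with a steep summand holds at $y^*$.

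A constraint that has no steep summand and is not $U$-invariant changes by $O(r)$, and it tends to $-\infty$ along $x^k$ by (10). So it also holds at $y^*$. The $U$-invariant constraints hold at $y^*$ because $y\in K'$. □

**Proof of Theorem 2:** Under (a), Proposition 1 shows that $h_1+\dots+h_l$ has a minimizer on $K$, which is efficient. By (3) and Lemma 4, $\operatorname{WEff}_{\varepsilon c}$ is bounded for small $\varepsilon$. Proposition 2 with $t=(\varepsilon/\gamma)^{1/N}$ gives (4).

Assume (b). We first claim that there is $R>0$ such that

$$\text{for every }x\in K\text{ there is }y\in K\cap R\mathcal B\text{ with }f(x)-f(y)\in C.\tag{11}$$

Otherwise choose $x^k$ for which this fails with $R=k$, and apply Lemma 5. By i) and iii), for some $u\in U$ the points $b^k+u$ form a bounded sequence in $K$. By ii), $f(x^k)-f(b^k+u)\in C$ for large $k$, a contradiction. It follows from (11) that $\operatorname{Eff}$ is nonempty and $f(\operatorname{Eff})$ is bounded.

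If (4) fails, there are $\varepsilon_k\downarrow0$ and $x^k\in\operatorname{WEff}_{\varepsilon_kc}$ with

$$\varepsilon_k^{-1/N}d(x^k,\operatorname{WEff})\to\infty.$$

Apply Lemma 5, and let $I$ index the $U$-invariant criteria. For large $k$ and every criterion with $i\notin I$ we have $h_i(x^k)>\varepsilon_k+\max_{R\mathcal B}h_i$.

Suppose that some $y\in K'$ satisfied $h_i(y)<h_i(x^k)-\varepsilon_k$ for all $i\in I$. Translating it into $K$ by iii) and then applying (11), we would improve every criterion by more than $\varepsilon_k$, which is impossible. So $I\ne\emptyset$, and $b^k$ is weakly $\varepsilon_k$-efficient for the problem with criteria $(h_i)_{i\in I}$ on $K'$.

The exponent of this reduced problem is at most $N$. By Proposition 2 it has weakly efficient points $z^k$ with $\|z^k-b^k\|=O(\varepsilon_k^{1/N})$. By iv), for large $k$,

$$z^k+P_Ux^k-\|z^k-b^k\|u^*\in K.\tag{12}$$

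This point differs from $z^k$ by an element of $U$. So it is weakly efficient for the reduced problem, and hence for $VP(f,K)$. Its distance from $x^k$ is $O(\varepsilon_k^{1/N})$, a contradiction. This proves (4), and the assertions on well-posedness follow from (2).

To prove (5), fix a chain. Let $E_p$ be the product of the degrees of the constraints that are not among $i_1,\dots,i_p$. Then $D(V^p)\le E_p$. A constraint in position $p$ contributes at most $(d_{i_p}-1)E_p=E_{p-1}-E_p$ to the sum defining $N$. Together the constraints contribute at most $E_0-1$. A criterion $h_i$ contributes at most $(d_i-1)E_0$. This gives (5).

Finally, $\dim V^p\ge p$ gives $D(V^p)\le d^{\min\{q',n-p\}}$, so

$$N\le1+(d-1)\sum_{s=0}^{n-1}d^{\min\{q',s\}}=d^{\,q'}\big(1+(d-1)(n-q')\big).$$

This is (6) when $l\ge n-q'$. Otherwise $q'=q$, and (6) follows from (5). □

The exponents given by (5) and (6) cannot be improved, even when $K$ is compact and $\operatorname{WEff}=\operatorname{Eff}$. The example combines a cascade of criteria with the tower of constraints that is standard in scalar error bounds (see [3, 22]).

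**Example 1.** Let $n=m\ge l$ and let $d_1,\dots,d_m$ be even. Take the criteria

$$h_i(x)=x_i^{d_i}+\sum_{p<i}(x_p-1)^2\qquad(i\le l)$$

on the compact set

$$K=\{x:\ 1\ge x_1\ge\dots\ge x_l\ge0,\ \ x_j^{d_j}\le x_{j-1}\ \ (l<j\le m)\}.$$

Given $\lambda\in\Lambda$, let $i$ be the last index with $\lambda_i>0$. Replacing $x_i,\dots,x_m$ by $0$ preserves feasibility, and it lowers $f_\lambda$ unless $x_i=0$. So every minimizer has $x_i=\dots=x_m=0$. The minimizer is unique, by strict convexity in the remaining variables. Hence $\operatorname{WEff}=\operatorname{Eff}\subseteq\{x_m=0\}$.

For small $t>0$ define $x(t)\in K$ by

$$x_m=t,\qquad x_{j-1}=x_j^{d_j}\ \ (j>l),\qquad x_1=\dots=x_l=s:=t^{d_{l+1}\cdots d_m}.$$

Then $d(x(t),\operatorname{Eff})\ge t$. Put $\pi_1=1$, $\pi_{l+1}=0$ and

$$\pi_{i+1}=\pi_i\,\frac{d_is^{d_i-1}}{2(1-s)+d_is^{d_i-1}}\quad(i<l),\qquad\lambda_i=\pi_i-\pi_{i+1}\quad(i\le l).$$

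Then $\lambda\in\Lambda$ and

$$f_\lambda(x)=\sum_{i\le l}\big[\lambda_ix_i^{d_i}+\pi_{i+1}(x_i-1)^2\big].$$

For $i<l$ the $i$-th summand is minimized at $x_i=s$. Therefore

$$f_\lambda(x(t))-\inf_Kf_\lambda\le\pi_ls^{d_l}=O\big(s^{1+\sum_{i\le l}(d_i-1)}\big)=O(t^{\bar N}),$$

where $\bar N$ is the right side of (5). By (2) and (3), $e(\operatorname{Eff}_{\varepsilon c},\operatorname{Eff})$ is at least a positive multiple of $\varepsilon^{1/\bar N}$ for small $\varepsilon$.

For (6), use $\min\{l,n-q'\}$ criteria and $q'$ non-affine constraints, all of degree $d$. Set any unused coordinates to zero and repeat a criterion if necessary. Thus (6) is attained for all $n$, $l$, $q$ and even $d$.

The next two examples concern the assumptions in the unbounded case.

**Example 2.** i) The lower bound in (b) cannot be dropped. For $f(x)=(x_1,x_1^2+x_2^2)$ on $\mathbb R^2$ we have $\operatorname{WEff}=\operatorname{Eff}=(-\infty,0]\times\{0\}$. Yet $(-k,1)$ minimizes $h_1+h_2/(2k)$ up to $1/(2k)$.

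ii) Polyhedrality of the cone cannot be dropped. Let $K=\mathbb R^3$,

$$C^*=\{\lambda:\lambda_1,\lambda_3\ge0,\ \lambda_1\lambda_3\ge2\lambda_2^2\},\qquad f(x)=\big(x_2^2,\,-2x_1(x_2+1),\,x_1^2+x_3^2\big).$$

Every $f_\lambda$ with $\lambda\in C^*$ is convex and bounded below, and $\operatorname{WEff}\subseteq\{x_2x_3=0\}$. For $\lambda=(1,s,2s^2)$ with $s>0$, the minimizer is $(1/s,1,0)$. So $(1/s,1,1)$ minimizes $f_\lambda$ up to $2s^2$, while its distance from $\operatorname{WEff}$ is at least $1$.

**Example 3.** Some restriction on the constraints is needed in (b). We use a variant of an example of Shironin (see [14]). On $\mathbb R^3$ put

$$S=x_1^{12}+x_2^6+x_3^4,\qquad\varphi=x_2^4x_3^3,\qquad\psi=x_2^7x_3^7,\qquad H=S^3+\eta x_1^2\varphi^2-\eta^2x_1\psi.$$

We claim that, for small $\eta>0$, $H$ is convex and positive away from $0$. Since $H(tx_1,t^2x_2,t^3x_3)=t^{36}H(x)$, it suffices to examine $H$ and its Hessian on $\{S=1\}$, where positivity is clear.

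Let primes denote derivatives in a direction $v$, and put $E=(x_2^4v_2^2+x_3^2v_3^2)^{1/2}$. On $\{S=1\}$, differentiation gives

$$(S^3)''\ge E^2,\qquad\varphi'=O(E),\qquad\varphi\varphi''=O(E^2),\qquad\psi'=O(|\varphi|E),\qquad\psi''=O(E^2).$$

Hence, for some constant $M$,

$$(x_1^2\varphi^2)''\ge\varphi^2v_1^2-ME^2,\qquad|(x_1\psi)''|\le M(\varphi^2v_1^2+E^2).$$

So $H''\ge0$ for small $\eta$, which proves the claim.

Now minimize $x_1^2$ on $\{x\in\mathbb R^4:H(x_1,x_2,x_3)\le x_4\}$. As $t\to\infty$, the boundary points with $(x_1,x_2,x_3)=(t^{-1/2},t^2,t^3)$ are minimizing, and they have

$$x_4=8t^{36}-\eta^2t^{69/2}+O(t^{33}).$$

Within distance $1$ of them, $H(0,x_2,x_3)=8t^{36}+O(t^{34})$. So for large $t$ no solution lies within that distance.

## 4 Well-posed vector variational inequalities

Let $f$ be differentiable on an open set containing $K$, with Jacobian $f'$. The problem $VVI(f',K)$ asks for $x\in K$ such that $f'(x)(y-x)\notin-\operatorname{int}C$ for all $y\in K$. Its approximate solutions are

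$$T_\varepsilon(c)=\{x\in K:\ f'(x)(y-x)+\sqrt\varepsilon\,\|y-x\|c\notin-\operatorname{int}C\ \ \forall y\in K\}.$$

**Definition 4** ([17]). *$VVI(f',K)$ is* Hausdorff well-posed *when $e(T_\varepsilon(c),\operatorname{Eff})\to0$ as $\varepsilon\downarrow0$, for each $c\in\operatorname{int}C$.*

The expression defining $T_\varepsilon(c)$ is $C$-convex in $y$. By separation, a point $x\in K$ belongs to $T_\varepsilon(c)$ exactly when some $\lambda\in\Lambda$ satisfies

$$\langle\nabla f_\lambda(x),y-x\rangle\ge-\sqrt\varepsilon\,\|y-x\|\qquad\forall y\in K.\tag{13}$$

Equivalently, $\sigma(x)\le\sqrt\varepsilon$. In particular $\operatorname{WEff}\subseteq T_\varepsilon(c)$.

**Theorem 3.** *Let $f$ be differentiable and satisfy the assumptions of Theorem 1. Then $VVI(f',K)$ is Hausdorff well-posed if and only if $VP(f,K)$ is.*

**Proof:** Either property implies $\operatorname{WEff}\subseteq\operatorname{cl}\operatorname{Eff}$. Conversely, assume this inclusion. Theorem 1 gives the well-posedness of $VP(f,K)$. By convexity, (13) implies $f_\lambda(x)\le f_\lambda(y)+\sqrt\varepsilon\|y-x\|$ for all $y\in K$. So Lemma 4 gives the well-posedness of $VVI(f',K)$. □

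By Proposition 1, this contains [17, Theorem 8]. For polynomial data we also obtain the rate.

**Theorem 4.** *Consider a convex polynomial problem satisfying (a) or (b).*

*i) $VVI(f',K)$ is Hausdorff well-posed if and only if $VP(f,K)$ is.*

*ii) Suppose that $f(\operatorname{WEff})$ is bounded, as is the case under (a) and whenever $VP(f,K)$ is Hausdorff well-posed. If $N>1$, then for every $c\in\operatorname{int}C$,*

$$e(T_\varepsilon(c),\operatorname{WEff})=O\big(\varepsilon^{1/(2N-2)}\big)\qquad\text{as }\varepsilon\downarrow0.$$

**Proof:** Every $f_\lambda$ with $\lambda\in\Lambda$ is well-set on $K$. Under (a) this is Proposition 1. Under (b) it is Theorem 2 for the single criterion $f_\lambda$.

In both cases the criteria are bounded below on $K$ and $f(\operatorname{Eff})$ is bounded. By Lemma 1 i) and iii), if $f$ is bounded on a set $S\subseteq K$, then it is bounded on $S+\mathcal B$. So Theorem 3 gives i). If $VP(f,K)$ is Hausdorff well-posed, then $f(\operatorname{WEff})\subseteq\operatorname{cl}f(\operatorname{Eff})$ is bounded, as stated in ii).

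Now suppose that $f(\operatorname{WEff})$ is bounded. Lemma 4 gives $T_\varepsilon(c)\subseteq\operatorname{WEff}+\mathcal B$ for small $\varepsilon$. Under (a) this set is bounded, and Proposition 2 with $\gamma t^{N-1}=\sqrt\varepsilon$ proves ii).

Under (b), suppose that $\varepsilon_k\downarrow0$, $x^k\in T_{\varepsilon_k}(c)$ and

$$\varepsilon_k^{-1/(2N-2)}d(x^k,\operatorname{WEff})\to\infty.$$

Apply Lemma 5. The sequence $f(x^k)$ is bounded, so all criteria are $U$-invariant. Let $\lambda_k$ satisfy (13) at $x^k$. For large $k$ and $y\in K'$ with $\|y-x^k\|\le1$, Lemma 5 iv) gives

$$f_{\lambda_k}(y)=f_{\lambda_k}\big(y-\|y-x^k\|u^*\big)\ge f_{\lambda_k}(x^k)-\sqrt{\varepsilon_k}\,(1+\|u^*\|)\,\|y-x^k\|.$$

Hence the function $\sigma$ of the problem $VP(f,K')$ is $O(\sqrt{\varepsilon_k})$ at $x^k$, and by invariance also at $b^k$. By Proposition 2, that problem has weakly efficient points $z^k$ with $\|z^k-b^k\|=O(\varepsilon_k^{1/(2N-2)})$. The points (12) then belong to $\operatorname{WEff}$, and their distance from $x^k$ has the same order. This is a contradiction. □

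**Remark 2.** The exponent in Theorem 4 is also the best possible in the worst case. In Example 1, apply Ekeland's principle at $x(t)$ with radius $t/2$. It gives points at distance at least $t/2$ from $\operatorname{Eff}$ at which $\sigma=O(t^{\bar N-1})$.

The boundedness of $f(\operatorname{WEff})$ cannot be dropped from Theorem 4 ii), even without constraints.

**Example 4.** Let $K=\mathbb R^3$ and $f=(x_1^2,H)$, with $H$ as in Example 3. Assumption (b) holds, so (4) is valid. The origin strictly improves both criteria at any point with $x_1\ne0$, so $\operatorname{WEff}=\{x_1=0\}$. At $x(t)=(1,t^2,t^3)$, as $t\to\infty$,

$$\nabla h_1=(2,0,0),\qquad\nabla H=(-\eta^2t^{35},0,0)+O(t^{34}).$$

Thus $\nabla h_1+2\eta^{-2}t^{-35}\nabla H\to0$, and $\sigma(x(t))\to0$. Since $d(x(t),\operatorname{WEff})=1$, we have $e(T_\varepsilon(c),\operatorname{WEff})\ge1$ for every $\varepsilon>0$. So the equivalence in Theorem 4 i) becomes false if Definitions 3 and 4 are stated with the weakly efficient set in place of the efficient set.
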